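# A Sharp Two-Thirds Bound for the Class Cover Problem with an Arbitrary Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ target and $m$ non-target points uniform on the unit interval, with $m$ and $n/m$ large, the domination number of the class cover catch digraph is known to be about $13m/9$. We ask how far a different choice of distance can lower this constant. For independent samples from a common distribution, and for any measurable dissimilarity, we prove that the domination number exceeds $(2/3-4/\log(1+n/m))m$ with probability at least $1-e^{-m}$. The constant $2/3$ is best possible. We construct a metric on the unit interval, inducing the usual topology, under which uniform data have domination number $(2/3+o(1))m$ almost surely as first $m$ and then $n/m$ tend to infinity. The lower bound rests on the upper bound theorem for convex polytopes.

Keywords - class cover problem, catch digraphs, domination, dissimilarity, upper bound theorem, sample compression, classification

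## 1 Introduction

Let $\Omega$ be a measurable space with a *dissimilarity* $d$, that is, a symmetric, jointly measurable function $d:\Omega\times\Omega\to[0,\infty)$ that vanishes on the diagonal. We are given *target* points $X=(x_1,\dots,x_n)$ and *non-target* points $Y=(y_1,\dots,y_m)$. The *covering ball* at $x_i$ is
$$B_i=\{z: d(x_i,z)<r_i\},\qquad r_i=\min_{y\in Y}d(x_i,y).$$
The class cover problem (CCP) asks for the fewest covering balls that together contain every target point.

The *class cover catch digraph* (CCCD) has vertex set $[n]=\{1,\dots,n\}$ and an arc from $i$ to $i'$ when $x_{i'}\in B_i$. A set $S\subset[n]$ is *dominating* if every vertex outside $S$ receives an arc from $S$. The least size of such a set is the *domination number* $\gamma$. When all radii are positive, $\gamma$ is the optimal value of the CCP. We write $\Gamma_{n,m}$ for $\gamma$ when all the points are independent, the target points with distribution $F_X$ and the non-target points with distribution $F_Y$.

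In pattern classification the cover replaces the target sample, so $\Gamma_{n,m}$ measures the complexity of a classifier. The dissimilarity is chosen by the user. It is therefore natural to ask how small a cover the best possible choice can give when $F_X=F_Y$, so that the labels are pure noise. We answer this question asymptotically for a target class much larger than the non-target class.

Cannon and Cowen [CC04] introduced the CCP, with balls of a common radius. Priebe, DeVinney and Marchette [PDM01] determined the distribution of $\Gamma_{n,m}$ for uniform data on an interval, and DeVinney and Wierman [DW02] proved a strong law of large numbers in that model. Wierman and Xiang extended the strong law to non-uniform densities [WX08] and proved a central limit theorem [XW09]. Ceyhan, Wierman and Xiang [CWX21] used subadditivity to obtain laws of large numbers in higher dimensions. These results concern the Euclidean distance, and we have not found the optimization over dissimilarities in the literature. The closest argument valid for a general dissimilarity is the sample compression analysis of the set covering machine [MS02, HLM+07], which we recall in the next section.

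## 2 The One Dimensional Benchmark

Take $\Omega=[0,1]$ with the Euclidean distance, and let $F_X=F_Y=U[0,1]$, the uniform distribution. The theorem of [DW02] states that for each $a>0$,
$$\lim_{m\to\infty}\frac{\Gamma_{\lfloor am\rfloor,m}}{m}=\frac{a(13a+12)}{3(a+1)(3a+4)}\quad a.s.$$
The limit increases to $13/9$ as $a\to\infty$. Thus the cost of the cover saturates at a constant number of balls per non-target point.

This constant could not be less than $1$, because a ball is an interval and cannot reach across a non-target point. A general dissimilarity has no such obstruction. What remains is a counting constraint. A cover by $k$ balls is determined by its $k$ centers and by at most $k$ non-target points that fix the radii, which is the description used in [MS02]. The cover must also reveal which $m$ of the pooled points are non-target. Comparing the two counts gives a lower bound of about $m/2$ for large $a$. We show that the best constant is neither $1$ nor $1/2$.

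## 3 Main Results

Logarithms are natural unless a base is shown.

**Theorem 1.** *For every dissimilarity $d$, every distribution $F_X=F_Y$, and all $n,m\ge1$,*
$$P\left[\Gamma_{n,m}\le\left(\frac23-\frac{4}{\log(1+n/m)}\right)m\right]\le e^{-m}.$$

A single metric attains the constant $2/3$, with the same data and the same order of limits as in Section 2.

**Theorem 2.** *There are a metric $d$ on $[0,1]$ inducing the usual topology, and constants $a_0$ and $C_0$, with the following property. If $F_X=F_Y=U[0,1]$ and $a\ge a_0$, then almost surely*
$$\frac23-\frac4{\log a}\le\liminf_{m\to\infty}\frac{\Gamma_{\lfloor am\rfloor,m}}m\le\limsup_{m\to\infty}\frac{\Gamma_{\lfloor am\rfloor,m}}m\le\frac23+\frac{C_0\log\log a}{\log a}.$$

As in [DW02], the exceptional probabilities are summable, so the conclusion holds however the samples for different $m$ are coupled. The metric is built for the purpose, but its behavior can be reproduced by the Euclidean distance if the dimension is unrestricted.

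**Corollary 1.** *Let $\epsilon>0$. For all sufficiently large $a$, and all $m$ sufficiently large in terms of $a$, there are a dimension $D$ and a density on $\mathbb R^D$, both depending on $a$ and $m$, with the following property. For two samples from this density and the Euclidean distance, $\Gamma_{\lfloor am\rfloor,m}\le(2/3+\epsilon)m$ with probability at least $1-2m^{-2}$.*

Section 6 gives the sharp constant when $F_X\ne F_Y$.

## 4 Sketch of Proof

In this section $a=n/m$, and we ignore factors $e^{O(m)}$. Given the pooled sample, the non-target set is one of about $a^m$ equally likely sets. It is also the set left uncovered by a cover. There are about $a^k$ ways to choose $k$ centers. Once they are chosen, map each point to its vector of dissimilarities from the centers. The uncovered points are those in an orthant of $\mathbb R^k$. Although there are $k$ free radii, the upper bound theorem shows that orthants cut out at most about $a^{k/2}$ sets of size $m$. Hence $3k/2$ must be at least about $m$.

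For Theorem 2, centers and radii must both be used to their full capacity. It takes about $\log_2a$ binary digits to single out a non-target point from the target points around it. The choice of a center among the available target points can encode nearly that many digits. A ball can therefore be given a small hole around one prescribed non-target point, while its radius remains free. We use two balls, with holes at $y$ and $y'$. As they grow, they sweep across the neighborhood of a third point $y''$ from opposite sides, and both stop exactly at $y''$. Thus two balls deal with three non-target points. The holes are slightly too large, and one further ball supplies the missing digits for many holes at once.

To obtain one metric for all sample sizes, we install this mechanism near the midpoint of every dyadic interval. It fails in a small proportion of intervals, for example when a non-target point occupies a position intended for a center. There we use a cruder cover, whose cost is controlled by a second moment estimate.

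## 5 Proof

Sections 5.1 and 5.2 prove Theorem 1, Sections 5.3–5.7 prove Theorem 2, and Section 5.8 proves Corollary 1.

### 5.1 Counting Orthants

We use McMullen's upper bound theorem [McM70]: a $k$-dimensional convex polytope with $r$ vertices has at most
$$\binom{r-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{r-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}\tag{1}$$
facets. The exponent $k/2$ in the next lemma is known for fixed $k$; see [BPS98, KRSV08]. We need the dependence on $k$, so we give a proof. It combines the exponential embedding used in [BPS98] with the sampling argument of Clarkson and Shor [CS89].

**Lemma 1.** *Let $1\le k\le N$, and let $g_1,\dots,g_k$ be real functions on a set $V$ with at most $N$ elements. The number of $m$-element sets of the form $\{v\in V:g_i(v)\ge t_i\text{ for all }i\}$ is at most*
$$2^{2k+m+1}(2eN/k)^{k/2}.$$

**Proof:** We may assume that $|V|>k$. Only the order of the values matters, so we may also assume that the values and thresholds are integers. Map $v$ to the point $p(v)\in\mathbb R^k$ with coordinates $p_i(v)=(k+1)^{-g_i(v)}$. The sum $\sum_i(k+1)^{t_i}p_i(v)$ is at most $k$ if $g_i(v)\ge t_i$ for all $i$, and at least $k+1$ otherwise. Hence each set to be counted is strictly separated from its complement by a hyperplane. A small perturbation preserves these finitely many separations, so we may regard $V$ as a subset of $\mathbb R^k$ in general position.

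Let $J$ be one of the sets. The affine functions that are nonnegative on $J$ and nonpositive on $V\setminus J$ form a nonzero pointed polyhedral cone in a space of dimension $k+1$. A function on an extreme ray vanishes at exactly $k$ points of $V$. Its positive side is an open half-space $H$ with $H\cap V\subset J\subset\overline H$. Let $h$ be the number of open half-spaces that contain at most $m$ points of $V$ and have $k$ points of $V$ on the boundary. We have shown that there are at most $2^kh$ sets $J$.

Retain each point of $V$ independently with probability $1/2$. Say that one of the $h$ half-spaces *survives* if its $k$ boundary points are retained and none of its interior points is. This has probability at least $2^{-k-m}$. If at most $k$ points are retained, at most two half-spaces survive. Otherwise the survivors correspond to distinct facets of the convex hull of the retained points. Both lower indices in (1) are at most $k/2$, and $t\mapsto(eN/t)^t$ increases on $(0,N]$. So in every case there are at most $2(2eN/k)^{k/2}$ survivors. Taking expectations gives $h\le2^{k+m+1}(2eN/k)^{k/2}$. □

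### 5.2 Random Labels

**Lemma 2.** *Fix $z_1,\dots,z_N\in\Omega$ and $A\subset[N]$ with $|A|>m$. Give each index outside $A$ a fixed class. Let a uniformly random $m$-element set $J\subset A$ be non-target, and let $A\setminus J$ be target. Then for $1\le k\le m$,*
$$P[\gamma\le k]\le e^{5m}\,(N/m)^{3k/2}\,(|A|/m)^{-m}.$$

**Proof:** Let $S$ be a dominating set with $|S|\le k$. No covering ball contains a non-target point, and every target index outside $S$ is dominated. Therefore
$$J=\{v\in A\setminus S:\ d(z_s,z_v)\ge r_s\text{ for all }s\in S\}.$$
There are at most $(eN/k)^k$ choices of $S$. For each, apply Lemma 1 to the functions $v\mapsto d(z_s,z_v)$ on $A\setminus S$, repeating functions if $|S|<k$. Since $(em/k)^k\le e^m$, the number of sets $J$ for which $\gamma\le k$ is at most
$$2^{5k/2+m+1}(eN/k)^{3k/2}\le2^{9m/2}e^{3m/2}(N/m)^{3k/2}\le e^{5m}(N/m)^{3k/2}.$$
Divide by $\binom{|A|}m\ge(|A|/m)^m$. □

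To prove Theorem 1, put $N=n+m$. The two samples can be generated by drawing $N$ independent points and labeling a uniformly random $m$ of them non-target. Let $k$ be the integer part of $(2/3-4/\log(N/m))m$. If $k<1$ there is nothing to prove. Otherwise Lemma 2 with $A=[N]$ gives
$$P[\Gamma_{n,m}\le k]\le e^{5m}(N/m)^{3k/2-m}\le e^{-m}.$$
This proves Theorem 1. By the Borel–Cantelli lemma it also proves the lower bound in Theorem 2.

### 5.3 Templates

A template will prescribe the order in which a growing ball absorbs the points of an interval. We construct finitely many templates for each integer $\ell\ge\ell_0$. The absolute constant $\ell_0$ is taken large enough for all the numerical inequalities in $\ell$ used below. Put
$$b=\lceil\log_2\ell\rceil,\qquad L=\lfloor\ell/(100b)\rfloor.$$
We attach three objects to the binary expansion of $v\in[0,1)$.

- Its *cell* is the dyadic interval determined by digits $1,\dots,8b$.
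- Its *hole* is the dyadic interval determined by digits $1,\dots,\ell-45b$.
- Its *tag* is the string of $55b$ digits in positions $1,\dots,8b$ and $\ell-45b+1,\dots,\ell+2b$.

The tag determines the cell. The hole and tag together determine an interval of length $2^{-\ell-2b}$.

A *template of level $\ell$* is a function $\psi:\mathbb R\to[0,1]$ of one of the following two kinds. It equals $1$ wherever no other value is specified.

- A *sweep template* is given by a hole $H$, a cell $C$ not containing $H$, and a sign. It equals $0$ on the cell containing $H$, except on $H$ itself. On $C$ it equals $(1+v)/3$ for the sign $+$, and $(2-v)/3$ for the sign $-$.
- A *tag template* is given by a set of at most $L$ tags. It equals $0$ at each $v\in[0,1)$ whose tag is not in that set.

The number of templates of level $\ell$ is at most
$$2^{\ell-37b+1}+2^{56bL}\le2^\ell\ell^{-36}.\tag{2}$$

Let $\Delta_\ell$ be the set of points of $[0,1]$ within $2^{-4\ell}$ of a multiple of $2^{-\ell-2b}$. Its Lebesgue measure satisfies $|\Delta_\ell|\le2^{-2\ell}$. We alter each template on $\Delta_\ell$, by linear interpolation, so that it is continuous on $\mathbb R$ and equals $1$ outside $(0,1)$. From now on "template" means the altered function.

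**Lemma 3.** *Let $V\subset[0,1)\setminus\Delta_\ell$ consist of $k\le L$ points in distinct cells, and for a template $\psi$ put*
$$\psi_V=\min\big(\{1\}\cup\psi(V)\big).$$
*There are at most $2k/3+2$ templates of level $\ell$ whose sets $\{v:\psi(v)<\psi_V\}$ cover $[0,1)$, apart from a set of measure at most $k2^{-\ell-2b}+2^{-2\ell}$.*

**Proof:** We disregard the points of $\Delta_\ell$. The tag template given by the tags of $V$ has $\psi_V=1$. It covers every point that does not share its tag with a member of $V$.

Divide $V$ into triples, with at most two points left over. For a triple $y,y',y''$, take the sweep template given by the hole of $y$, the cell of $y''$ and the sign $+$. Take also the one given by the hole of $y'$, the cell of $y''$ and the sign $-$. Each equals $1$ on $V\setminus\{y''\}$, so each has $\psi_V=\psi(y'')\ge1/3$. Together they cover the cells of $y$ and $y'$ outside the two holes, and the cell of $y''$ on both sides of $y''$.

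For a leftover point $y$, take any sweep template with the hole of $y$. It has $\psi_V\ge1/3$, so it covers the cell of $y$ outside that hole.

We have used at most $2k/3+2$ templates. A point that remains uncovered shares both its tag and its hole with a member of $V$. Such points have measure at most $k2^{-\ell-2b}$. □

### 5.4 The Metric

For each $\ell\ge\ell_0$, divide the interval $((\ell+1)^{-32},\ell^{-32})$ into open intervals $W_\psi$ of equal length, one for each template $\psi$ of level $\ell$. The interval being divided has length at least $\ell^{-33}$, so (2) gives
$$|W_\psi|\ge\ell^32^{-\ell}.\tag{3}$$
Summing over the templates of all levels, define
$$\Psi(u,v)=\sum_\psi\operatorname{dist}(u,\mathbb R\setminus W_\psi)\,\psi(v).$$
At most one term is nonzero at any point, and the suprema of the terms tend to zero. Hence $\Psi$ is continuous, and $0\le\Psi(u,v)\le|u|$.

Let $I=[i2^{-j},(i+1)2^{-j})\subset[0,1)$ be a dyadic interval, with midpoint $c_I$ and local coordinate $\lambda_I(z)=2^jz-i$. For $x,z\in[0,1]$ put
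$$f_I(x,z)=|I|^{3/4}|x-c_I|^{1/4}+2|x-c_I|+2\operatorname{dist}(z,I)+\frac{|I|}{j+1}+|I|\,\Psi\!\left(\frac{x-c_I}{|I|},\lambda_I(z)\right),$$
and
$$\rho(x,z)=\min\Big\{|x-z|,\ \inf_If_I(x,z),\ \inf_If_I(z,x)\Big\}.$$
Thus points very close to $c_I$ are given shortcuts to the whole of $I$, with lengths ordered by a template. For $s>0$ write
$$\operatorname{core}_s(I)=\{w:|w-c_I|<s^4/|I|^3\}.$$

**Lemma 4.** *Let $s\le1$ be a power of $2$.*

*(i) The function $\rho$ is a continuous dissimilarity. For $t=|x-z|>0$ we have $t/\log_2(2/t)\le\rho(x,z)\le t$.*

*(ii) If $|x-z|\ge s$ and $f_I(x,z)<s$, then $|I|\ge2s$, $x\in\operatorname{core}_s(I)$ and $\operatorname{dist}(z,I)<s/2$. In particular $|x-c_I|<s/8$.*

*(iii) The operator $T_sg(y)=\int_0^1\mathbf 1[\rho(x,y)<s]\,g(x)\,dx$ has norm at most $8s$ on $L^2[0,1]$.*

**Proof:** The second and third terms of $f_I$ give
$$f_I(x,z)\ge2t-|I|.\tag{4}$$
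So intervals with $|I|\le t$ may be omitted from the definition of $\rho(x,z)$. Away from the diagonal, $\rho$ is therefore locally a minimum of finitely many continuous functions. It is continuous on the diagonal because $0\le\rho\le t$. If $|I|>t$, the fourth term gives $f_I\ge|I|/\log_2(2/|I|)\ge t/\log_2(2/t)$. This proves (i).

In (ii), inequality (4) gives $|I|>s$, and hence $|I|\ge2s$. The other assertions follow from the first and third terms of $f_I$.

For (iii), part (ii) shows that the kernel of $T_s$ is at most
$$\mathbf 1[|x-y|<s]+\sum_{p}\big(\kappa_p(x,y)+\kappa_p(y,x)\big),$$
where $p$ runs over $2s,4s,\dots$ and
$$\kappa_p(x,y)=\sum_{|I|=p}\mathbf 1[x\in\operatorname{core}_s(I)]\,\mathbf 1[\operatorname{dist}(y,I)<s/2].$$
By Schur's test, a nonnegative kernel with row integrals at most $\alpha$ and column integrals at most $\beta$ has norm at most $\sqrt{\alpha\beta}$. The cores in $\kappa_p$ are disjoint, so $\int\kappa_p\,dy\le2p$. Each $y$ is within $s/2$ of at most two intervals of length $p$, so $\int\kappa_p\,dx\le4s^4/p^3$. Thus $\kappa_p$ has norm at most $\sqrt8\,s^2/p$. Summing gives $\|T_s\|\le2s+2\sqrt8\,s\le8s$. □

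Applying a strictly increasing function to a dissimilarity does not change its covering balls. The following lemma therefore allows us to work with $\rho$ for the rest of the proof.

**Lemma 5.** *There is a continuous, strictly increasing $\phi:[0,1]\to[0,1]$ such that $d=\phi\circ\rho$ is a metric inducing the usual topology.*

**Proof:** Let $\omega(s)=\sup\{\rho(x,z)-\rho(x,y):\rho(y,z)\le s\}$. This function is nonnegative and nondecreasing. By Lemma 4(i) and uniform continuity, $\omega(s)\to0$ as $s\to0$. Choose $s_0=1$ and positive numbers $s_{i+1}\le s_i/4$ with $s_{i+1}+\omega(s_{i+1})\le s_i$. Put $\phi(0)=0$ and $\phi(s_i)=2^{-i/2}$, interpolate linearly, and set $\phi=1$ on $[1,\infty)$.

Successive slopes increase toward the origin by a factor of at least $3/\sqrt2$, so $\phi$ is concave. If $s\in[s_{i+1},s_i]$ with $i\ge1$, then
$$\phi(s+\omega(s))\le\phi(s_{i-1})=2\phi(s_{i+1})\le2\phi(s).$$
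The inequality $\phi(s+\omega(s))\le2\phi(s)$ is immediate for $s\ge s_1$.

To prove the triangle inequality we may assume, by symmetry, that $0<s=\rho(y,z)\le t=\rho(x,y)$. Concavity gives
$$\phi(\rho(x,z))\le\phi(t+\omega(s))\le\phi(t)+\phi(s+\omega(s))-\phi(s)\le\phi(t)+\phi(s).$$
The assertion about the topology follows from Lemma 4(i). □

### 5.5 Good Blocks

Fix $\ell\ge\ell_0$, and suppose that $2^{\ell-1}<n/m\le2^\ell$. We shall prove that, for an absolute constant $C_1$ and all $m\ge m_0(\ell)$,
$$P\left[\Gamma_{n,m}>\left(\frac23+\frac{C_1\log\ell}{\ell}\right)m\right]\le m^{-2}.\tag{5}$$

Choose $q=2^{-j}$ so that $K=mq$ lies in $(L/12,L/6]$. Then $2\le K\le\ell$ and $nq\le2^\ell K$. Take $m$ large enough that $1/(j+1)\le\ell^{-8}/2$. The dyadic intervals of length $q$ are called *blocks*. We write $X(Q)$ and $Y(Q)$ for the numbers of target and non-target points in a block $Q$.

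For $x\in[0,1]$ define the truncated radius
$$r(x)=\min\Big\{q,\ \min_{y\in Y}\rho(x,y)\Big\}.$$
Let $G_Q$ be the domination number of the target points in $Q$ when the radii $r(x)$ are used. Then
$$\Gamma_{n,m}\le\sum_QG_Q,\qquad G_Q\le X(Q).\tag{6}$$

Let $R$ be the power of $2$ in $[2\ell^{-8}q,4\ell^{-8}q)$. Define $D_Q$ to be the union of $(c_Q-2R,c_Q+2R)$ and of the sets $\operatorname{core}_R(I)$ for which $|I|\ge2R$ and $\operatorname{dist}(c_Q,I)<R$. There are at most two such intervals $I$ of each length, so
$$|D_Q|\le4R+\sum_{p=2R,4R,\dots}4R^4/p^3\le5R.$$

Call $Q$ *good* if the following three conditions hold, and *bad* otherwise.

1. No non-target point lies in $D_Q$.
2. $Y(Q)\le L$.
3. The local coordinates of the non-target points in $Q$ lie in distinct cells and outside $\Delta_\ell$.

Goodness depends only on $Y$. A union bound gives
$$P[Q\text{ is bad}]\le5mR+(eK/L)^L+K^22^{-8b}+K2^{-2\ell}\le\ell^{-4}.\tag{7}$$

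**Lemma 6.** *Let $Q$ be good, let $V=\lambda_Q(Y\cap Q)$, and let $\psi$ be a template of level $\ell$. If $x\in c_Q+qW_\psi$, then $\rho(x,z)<r(x)$ for every $z\in Q$ with $\psi(\lambda_Q(z))<\psi_V$.*

**Proof:** We have $|x-c_Q|\le\ell^{-32}q\le R/8$. For this $x$ we can write
$$f_Q(x,z)=h+2\operatorname{dist}(z,Q)+\tau\,\psi(\lambda_Q(z)),$$
where $h$ and $\tau>0$ do not depend on $z$, and
$$h+\tau\le q\left(\ell^{-8}+3\ell^{-32}+\frac1{j+1}\right)\le R.$$

Let $y$ be a non-target point. We claim that every term in the definition of $\rho(x,y)$, except possibly $f_Q(x,y)$, is at least $R$. First, $|x-y|\ge R$ because $y\notin D_Q$. So Lemma 4(ii) applies with $s=R$.

If $f_I(y,x)<R$, then $|I|\ge2R$, $y\in\operatorname{core}_R(I)$ and $\operatorname{dist}(c_Q,I)<R$. This would put $y$ in $D_Q$.

If $f_I(x,y)<R$, then $|I|\ge2R$ and $|c_I-c_Q|<R/4$. The midpoints of two distinct dyadic intervals are at least half the smaller length apart, and $q\ge2R$. Hence $I=Q$, and the claim follows.

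Since $\psi(\lambda_Q(y))=1$ for $y\notin Q$, we obtain $\rho(x,y)\ge h+\tau\psi_V$ for every non-target point $y$. Also $h+\tau\psi_V\le q$, so $r(x)\ge h+\tau\psi_V$. For $z$ as in the statement, $\rho(x,z)\le f_Q(x,z)<h+\tau\psi_V$. □

Condition on $Y$, suppose that $Q$ is good, and choose templates by Lemma 3. If each corresponding interval $c_Q+qW_\psi$ contains a target point, select one from each. Select also every target point of $Q$ whose local coordinate is in the exceptional set of Lemma 3. By Lemma 6 the selected points dominate. The expected number of exceptional points is at most
$$nq\,(L2^{-\ell-2b}+2^{-2\ell})\le KL\ell^{-2}+K2^{-\ell}\le2.$$

If one of the intervals contains no target point, we use $G_Q\le X(Q)$. There are at most $\ell$ intervals. By (3), each has length $w$ satisfying $nw\ge\ell^3$. So this case contributes at most
$$\ell\cdot nq\,(1-w)^{n-1}\le\ell^22^\ell e^{-\ell^3/2}\le1$$
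to the expectation. Altogether,
$$E[G_Q\mid Y]\le\tfrac23Y(Q)+5\qquad\text{if }Q\text{ is good}.\tag{8}$$

### 5.6 Bad Blocks

Let $s_*=2^{-2\ell}q$, so that $ns_*\le1$. In this subsection $s$ ranges over the $2\ell+1$ lengths $q,q/2,\dots,s_*$. Put
$$Z_{Q,s}=\frac1s\sum_{y\in Y}(T_s\mathbf 1_Q)(y),$$
and note that
$$|\{x\in Q:r(x)<s\}|\le sZ_{Q,s}.\tag{9}$$

Call a dyadic interval $I\subset Q$ with $|I|\ge s_*$ *obstructed* if it contains a target point and all its target points have $r(x)<|I|$. If $I$ contains a target point and is not obstructed, then one of its target points covers all of $I$, because $\rho(x,z)\le|x-z|$.

Select such a point, whenever there is one, in $Q$ itself and in each half of every obstructed interval longer than $s_*$. Select also all target points of $Q$ with $r(x)<s_*$. The selected points dominate. Indeed, follow the dyadic intervals containing a given target point downward from $Q$. Either there is a first unobstructed one, whose selected point covers it, or the interval of length $s_*$ is obstructed and the given point is itself selected.

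The first target point to fall in $I$, if there is one, is uniform on $I$. Hence
$$P[I\text{ is obstructed}\mid Y]\le|\{x\in I:r(x)<|I|\}|\,/\,|I|.$$
By (9), the conditional expected number of obstructed intervals of length $s$ is at most $Z_{Q,s}$. The conditional expected number of target points of $Q$ with $r(x)<s_*$ is at most $ns_*Z_{Q,s_*}\le Z_{Q,s_*}$. Therefore, for every block,
$$E[G_Q\mid Y]\le1+3\sum_sZ_{Q,s}.\tag{10}$$

Now $Z_{Q,s}$ is a sum of $m$ independent copies of $\xi_Q=s^{-1}(T_s\mathbf 1_Q)(y_1)$. Lemma 4(iii) gives $E\xi_Q^2\le64q$. Since $T_s$ is symmetric, the Cauchy–Schwarz inequality gives
$$\sum_Q(E\xi_Q)^2=s^{-2}\sum_Q\Big(\int_QT_s\mathbf 1\Big)^2\le qs^{-2}\|T_s\mathbf 1\|_2^2\le64q.$$
There are $1/q=m/K$ blocks, so $\sum_QEZ_{Q,s}^2\le64m+64m^2q\le128mK$. Using Cauchy–Schwarz again, together with (7),
$$\sum_QE\big[Z_{Q,s}\mathbf 1[Q\text{ is bad}]\big]\le(128mK)^{1/2}\,(\ell^{-4}m/K)^{1/2}\le12m\ell^{-2}.$$
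Combining this with (8) and (10), we obtain
$$\sum_QEG_Q\le\frac23m+\frac{5m}K+\frac{36(2\ell+1)m}{\ell^2}\le\left(\frac23+\frac{C_2\log\ell}\ell\right)m\tag{11}$$
for an absolute constant $C_2$, because $K$ is of order $\ell/\log\ell$.

### 5.7 From Expectation to Almost Sure Bounds

By Lemma 4(i), $\rho(x,y)<q$ implies $|x-y|<(j+1)q$. Thus $G_Q$ depends only on the sample points within $(j+1)q$ of $Q$. Since $j\le\log_2m$, moving one sample point changes
$$G^*=\sum_Q\min\{G_Q,m^{1/4}\}$$
by at most $O(m^{1/4}\log m)$.

We apply McDiarmid's inequality [McD89]. It states that if a function of $N$ independent variables changes by at most $\delta$ when one variable is changed, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(N\delta^2))$. Here $N=n+m\le(2^\ell+1)m$, so for some $c_\ell>0$,
$$P[G^*\ge EG^*+m/\ell]\le\exp\big(-c_\ell\,m^{1/2}/\log^2m\big).$$

Each $X(Q)$ is binomial with mean at most $\ell2^\ell$. For large $m$, the probability that some block has $X(Q)>m^{1/4}$ is therefore at most $m\,2^{-m^{1/4}}$. Outside this event, (6) gives $\Gamma_{n,m}\le G^*$. Together with (11), these estimates prove (5).

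For fixed large $a$ and $n=\lfloor am\rfloor$, the integer $\ell=\lceil\log_2(n/m)\rceil$ takes at most two values as $m$ varies, and both are within $2$ of $\log_2a$. The upper bound in Theorem 2 now follows from (5) and the Borel–Cantelli lemma. □

### 5.8 The Euclidean Distance

We prove Corollary 1 by a standard order-preserving embedding; see [BL05]. Fix $m$ and $n=\lfloor am\rfloor$ large enough that (5) holds with $C_1(\log\ell)/\ell\le\epsilon$. Round each uniform sample point up to the grid $\{1/D,2/D,\dots,1\}$. Since $\rho$ is continuous, we may choose $D$ so that the following holds with probability at least $1-m^{-2}$: the rounded points are distinct, and every strict inequality between $\rho$-values of pairs of sample points survives the rounding.

For small $\eta>0$, the matrix with entries $\mathbf 1[i=i']-\eta\,\rho(i/D,i'/D)$ is positive definite. It is therefore the Gram matrix of vectors $p_1,\dots,p_D\in\mathbb R^D$, and
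$$\|p_i-p_{i'}\|^2=2+2\eta\,\rho(i/D,i'/D)\qquad(i\ne i').$$
Send a sample point rounded to $i/D$ to $p_i$, and add independent noise, uniform on a ball small enough to preserve all strict inequalities among these distances. The resulting points are independent with a common density. On the event above, every arc of the original CCCD is an arc of their Euclidean CCCD, so the domination number does not increase. The corollary follows from (5). □

## 6 Extension to $F_X\ne F_Y$

Let $\theta$ be the total mass of the part of $F_Y$ that is absolutely continuous with respect to $F_X$.

**Theorem 3.** *Fix any $d$, $F_X$, $F_Y$ and $\epsilon>0$. For every sufficiently large $a$,*
$$\liminf_{m\to\infty}\frac{\Gamma_{\lfloor am\rfloor,m}}m\ge\frac23\theta-\epsilon\quad a.s.$$
*For each $\theta\in(0,1]$, the constant $2\theta/3$ is best possible, even among compact metric spaces.*

**Proof:** Assume $\theta>0$, and fix a small $\delta>0$. Let $g$ be the density of the absolutely continuous part of $F_Y$ with respect to $F_X$. Choose $t\ge1$ so that the measure $\mu=\min(g,t)\,F_X$ has mass $\theta'>\theta-\delta>0$. Then $\mu\le F_Y$ and $\mu/t\le F_X$.

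We can therefore generate the samples as follows. Mark each non-target point with probability $\theta'$ and each target point with probability $\theta'/t$, independently. Draw the marked points from $\mu/\theta'$, and the unmarked points from the normalized remainders of their distributions.

Let $A$ be the set of marked indices, let $m'$ be the number of marked non-target points, and let $N=\lfloor am\rfloor+m$. Put $c=\theta'/(2t)$ and suppose $a\ge3$. By Chernoff's bound, outside an event of exponentially small probability in $m$, we have $m'\ge(\theta-\delta)m$, $|A|\ge cN$ and $|A|>m'$.

Given the marks and the unmarked points, the marked points are independent and identically distributed. So Lemma 2 applies with $m'$ in place of $m$. Since $N/m'\ge a$, it bounds the conditional probability that $\Gamma_{\lfloor am\rfloor,m}\le(2/3-\delta)m'$ by
$$\big(e^5c^{-1}a^{-3\delta/2}\big)^{m'}.$$
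This is at most $e^{-m'}$ for large $a$. The Borel–Cantelli lemma gives the lower bound.

For sharpness, adjoin to the metric space of Theorem 2 one point at distance $1$ from all others. Let $F_X=U[0,1]$, and let $F_Y$ be $\theta\,U[0,1]$ plus an atom of mass $1-\theta$ at the new point. The CCCD is then determined by the binomial number $m'$ of non-target points in $[0,1]$, provided $m'\ge1$. Apply (5) conditionally on $m'$, and use Chernoff's bound for $m'$. For large $a$ this shows that, almost surely,
$$\limsup_{m\to\infty}\frac{\Gamma_{\lfloor am\rfloor,m}}m\le\theta\left(\frac23+O\!\left(\frac{\log\log a}{\log a}\right)\right).\qquad\square$$

## 7 Discussion

With indistinguishable classes and a dominant target class, the best asymptotic cost over all dissimilarities is two thirds of a ball per non-target point. In the counting argument, the center of a ball is worth one non-target point and its radius is worth half of one. The construction shows that both amounts can be realized together.

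The freedom to vary the radii is essential. If all balls have a common radius, as in [CC04], the sets left uncovered by a given set of centers are nested, so at most one has size $m$. The count in Lemma 2 then shows that, for any dissimilarity and $F_X=F_Y$, every such cover has more than $(1-2/\log(1+n/m))m$ balls with probability at least $1-e^{-m}$.

Our results are aimed at large $n/m$. The constant $4$ in Theorem 1 has not been optimized, and the bound is vacuous unless $1+n/m>e^6$. We have not shown that the limit in $m$ exists for the metric of Theorem 2 at a fixed $a$, and the two error terms in that theorem do not match. We also leave open the best constant for the Euclidean distance in a fixed dimension when singular distributions are allowed.
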